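\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Thres}{\mathrm{Thres}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\operatorname{tr}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
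\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Interpolation With Threshold Nets:\\ Optimal Width From the Covering Numbers Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Finke and Genzel bounded the size of a threshold network that interpolates two classes in terms of the numbers $M^-$ and $M^+$ of balls in a mutual covering, the ratio between the radius of the data and the separation of the centers, and the Gaussian mean widths of the components. We show that the last two quantities can be dropped, and we determine the best bound that remains. Suppose that the nearest of $M=M^-+M^+$ centers predicts every label with relative margin $\gamma$, which for their coverings holds with $\gamma=1$. Then the classes are interpolated by a threshold network of width $\cO(\min\{M^-M^+,M/\gamma\})$ and depth $\cO(\log\log M)$. The classes may be infinite and of any dimension, and the network is computed from the centers in polynomial time. Three layers suffice at the price of a factor polylogarithmic in $M$. For all $M^-$, $M^+$ and $\gamma$ we prove a matching lower bound on the width of the first layer, valid for any depth and any weights. Geometrically, an approximate Voronoi diagram of $M$ points can always be cut out by $\cO(\min\{M^2,M/\gamma\})$ hyperplanes, and this is optimal.
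\end{abstract}

\section{Introduction}

How large must a neural network be to fit two given classes? Results on \emph{memorization capacity} answer this question in terms of the number of samples. They become uninformative when samples are plentiful, even if the classes have a simple shape. \citet{DFG} proposed to count balls instead of samples. They cover each class by balls that are small compared to their distance from the other class, and build a three-layer threshold network whose size is linear in the number of balls.

The number of balls is not the only quantity in their bound. Their first layer consists of random hyperplanes scattered over the whole data domain. Its width therefore grows with the ratio between the largest and the smallest scale of the data, and with the effective dimension of the covered pieces. Both can be arbitrarily large for a covering by just two balls. A classical construction has neither defect: use the bisecting hyperplane of every pair of centers with opposite labels \citep{Murphy}. Its size, however, is quadratic.

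In this paper, we show that a linear bound and independence of scale and dimension can be had together. We also relax the condition on the radii, and find the exact price of doing so.

\subsection{Summary of Results}

Let $\cX^-,\cX^+\subset\R^d$ be two disjoint, nonempty classes, which need not be finite or bounded. A function $F\colon\R^d\to\{\pm1\}$ \emph{interpolates} them if $F=-1$ on $\cX^-$ and $F=+1$ on $\cX^+$. Throughout, $\cC^-$ and $\cC^+$ are disjoint, nonempty, finite sets of \emph{centers}, of sizes $M^-$ and $M^+$. We put $\cC=\cC^-\cup\cC^+$ and $M=M^-+M^+$, and write $\dist_c$ for the distance from $c\in\cC$ to the nearest center with the other label.

\begin{definition}[Mutual covering]
Centers $\cC^\pm\subset\cX^\pm$ form a \emph{mutual covering with ratio $\rho$} if $\cX^-$ is covered by balls of radii $r_c\le\rho\,\dist_c$ around the points $c\in\cC^-$, and likewise for $\cX^+$ and $\cC^+$. The part of a class in one of its balls is called a \emph{component}.
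\end{definition}

\citet{DFG} assume that the data lie in a ball of radius $R$, that $\dist_c\ge\delta$, and that $r_c\lesssim \dist_c/\log^{1/2}(eR/\dist_c)$ with a small absolute constant. Their network has
\begin{equation}\label{eq:DFG}
\cO\bigl(M^-+R\delta^{-1}\log(2M^-M^+)+R\omega\bigr)
\end{equation}
neurons. Here $\omega$ is the largest ratio between the squared Gaussian mean width of a centered component and $\dist_c^3$. We work under a weaker assumption.

\begin{definition}[Margin]
Let $\gamma\in(0,1]$. The centers have \emph{margin $\gamma$} for $\cX^-$ and $\cX^+$ if
\[
(1+\gamma)\dist(x,\cC^-)\le\dist(x,\cC^+)\ \text{ on }\cX^-
\qquad\text{and}\qquad
(1+\gamma)\dist(x,\cC^+)\le\dist(x,\cC^-)\ \text{ on }\cX^+.
\]
\end{definition}

By the triangle inequality, a mutual covering with ratio $\rho<1/2$ has margin $\min\{1,(1-2\rho)/\rho\}$. The coverings behind \eqref{eq:DFG} thus have margin $1$. A margin can also be achieved with far fewer centers than a covering by balls requires. For instance, the two parts $\{x_1\le-t\}$ and $\{x_1\ge t\}$ of the unit ball have margin $t/2$ with respect to the two centers $\mp e_1$.

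\begin{theorem}[Informal]\label{thm:informal}
Any two classes that admit $M^-$ and $M^+$ centers with margin $\gamma$ are interpolated by a threshold network of depth $\cO(\log\log(2M))$ and width
\[
\cO\Bigl(\min\Bigl\{M^-M^+,\ \frac{M^-+M^+}{\gamma}\Bigr\}\Bigr),
\]
and by a three-layer threshold network that is wider by a factor $\cO(\log^6M)$. Conversely, for all $M^-$, $M^+$ and $\gamma$ there are finite classes of this kind for which every interpolating threshold network needs this many neurons, up to an absolute constant, in its first layer.
\end{theorem}

In the setting of \eqref{eq:DFG} this gives width $\cO(M^-+M^+)$, whatever the values of $R$, $\delta$, $\omega$ and $d$. If $M^+\lesssim M^-$, then both geometric terms in \eqref{eq:DFG} simply disappear from the width. If $M^+$ is much larger than $M^-$, the two bounds are incomparable: the logarithmic dependence on $M^+$ in \eqref{eq:DFG} cannot be kept without $\omega$ (Proposition~\ref{pro:balls}). Since our networks are built from the centers alone, the result is constructive also for infinite classes.

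The factor $1/\gamma$ is a price paid for the activation. A ReLU network implements the nearest-center rule exactly with $\cO(M)$ neurons, because $\dist(x,\cC^\pm)^2-\|x\|^2$ is a minimum of affine functions. The lower bound thus supports the intuition of \citet{DFG} that thresholds are the hard case.

Our first layer does not depend on the labels, which leads to a purely geometric statement. A \emph{cell} of a family of halfspaces is a maximal set on which all their indicators are constant.

\begin{corollary}[Approximate Voronoi diagrams]\label{cor:voronoi}
Let $M\ge2$ and $\gamma\in(0,1]$. For any set $\cC\subset\R^d$ of at most $M$ points there are $\cO(\min\{M^2,M/\gamma\})$ halfspaces such that each cell has a point $a\in\cC$ with $\|x-a\|\le(1+\gamma)\dist(x,\cC)$ for all $x$ in the cell. This is optimal among bounds that do not depend on $d$.
\end{corollary}

\subsection{Organization}

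Sections~\ref{sec:related} and~\ref{sec:notation} review earlier work and fix notation. Section~\ref{sec:main} describes the construction and states the formal results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related Works}\label{sec:related}

\paragraph{Memorization capacity.}
The study of threshold networks that memorize $N$ points goes back to \citet{Baum}. For $\delta$-separated points in the unit ball, \citet{Rajput}, improving on \citet{Vershynin}, showed that $\widetilde\cO(1/\delta+\sqrt N)$ neurons suffice and that $\widetilde\Omega(\delta^{-1/2})$ may be needed in the first layer. For points, a scale-free bound $\cO(N)$ is immediate by projecting onto a generic line. This fails for balls, whose projections overlap.

\paragraph{Robust memorization and separation capacity.}
Interpolating balls around $N$ labeled points is known as robust memorization. \citet{Egosi} and \citet{Kim} studied the necessary and sufficient size of ReLU networks for this task. The lower bound closest to ours is that of \citet{Kim}: if the radius is a fixed fraction of the separation, then the first layer may need width $\Omega(\min\{N,d\})$. It rests on the kernel of the first weight matrix and hence cannot exceed $d$. Our lower bound holds in dimension $d\le M+1$ and can be of order $d^2$. Mutual coverings were introduced by \citet{DGJS} to analyze when random ReLU networks make two classes linearly separable; see also \citet{Ghosal} and \citet{LiuYang}. The widths in these works depend on the scale of the data and on the dimension or mean widths. The lower bounds of \citet{LiuYang} concern Gaussian layers, whereas we allow weights that depend on the data.

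\paragraph{Nearest-neighbor rules.}
Representing a data set by a few prototypes goes back to \citet{Hart}, and our margin is the chromatic density of \citet{Mount}. Threshold networks for the exact nearest-neighbor rule were built from Voronoi diagrams by \citet{Murphy} and \citet{Bose}. They use quadratically many hyperplanes in high dimension. For classes made of arbitrary convex sets, a quadratic number is unavoidable \citep{Berg}. The approximate Voronoi diagrams of \citet{HarPeled} have nearly linearly many cells in fixed dimension, with a factor exponential in $d$. Corollary~\ref{cor:voronoi} counts hyperplanes rather than cells.

\paragraph{Origin of the tools.}
Our hierarchy of centers adapts the clustering behind near-additive spanners and emulators \citep{ElkinPeleg,ThorupZwick}. Tournaments with doubly exponentially growing groups are due to \citet{Valiant}, and \citet{Safran} obtained ReLU networks of linear width and doubly logarithmic depth that approximate the maximum. The three-layer construction combines the least-element lists of \citet{Cohen} with ball growing \citep{Awerbuch}. The lower bound uses the lemma of \citet{Bang} from the solution of the plank problem, after a change of coordinates that is a regularized form of the transform of \citet{Forster}. Preparing Bang's lemma by a matrix normalization is an idea of \citet{Ball}. We prove all of these tools in the form in which we need them.

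\subsection{Setup and Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\dist(x,\mathcal A)$ for the distance to a set, and $\B(c,r)$ for a closed ball. The symbols $\lesssim$, $\gtrsim$ and $\cO$ hide absolute constants, which we have not tried to optimize. Let $\Thres(t)=1$ for $t>0$ and $\Thres(t)=0$ otherwise, and let $\sign(0)=+1$. A \emph{threshold network} is a function
\[
F=\sign\circ A_{L+1}\circ\Thres\circ A_L\circ\dots\circ\Thres\circ A_1,
\]
where the $A_i$ are affine and $\Thres$ acts coordinatewise. In particular, there are no skip connections. The \emph{width} is the size of the largest hidden layer, and a three-layer network has $L=2$.

We use one fact about neurons with binary inputs repeatedly. Let $\lambda,\beta_1,\dots,\beta_k$ be affine functions of the inputs, where the $\beta_i$ take only the values $0$ and $1$. If $B\ge\max|\lambda|$, then
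\begin{equation}\label{eq:gate}
\Thres\Bigl(\lambda-B\sum_i(1-\beta_i)\Bigr)=1
\quad\Longleftrightarrow\quad \lambda>0\ \text{ and }\ \beta_1=\dots=\beta_k=1 .
\end{equation}

For $p,q\in\R^d$ we set $\Delta_{p,q}(x)=\|x-p\|^2-\|x-q\|^2$. This function is affine with gradient $2(q-p)$, and $\Delta_{p,q}+\Delta_{q,r}=\Delta_{p,r}$. Suppose that the centers have margin $\gamma$, that $x$ belongs to one of the classes, and that $a$ is its nearest center. Then every center $b$ with the other label satisfies
\begin{equation}\label{eq:margin}
\Delta_{a,b}(x)\le-\bigl(1-(1+\gamma)^{-2}\bigr)\|x-b\|^2\le-\frac\gamma2\|x-b\|^2<0 .
\end{equation}

\section{Interpolation Algorithm and Main Results}\label{sec:main}

By \eqref{eq:margin}, it is enough to estimate each $\Delta_{a,b}(x)$ up to a small multiple of the squared distance from $x$ to the farther of $a$ and $b$. We obtain these quadratically many estimates from linearly many neurons in three steps.

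\begin{enumerate}
\item \emph{One pair, all scales.} For two points $p,q$ we use at most $4N$ hyperplanes orthogonal to $p-q$, whose spacing grows quadratically with the distance from the pair. We call them a \emph{ruler of resolution $N$}. By Lemma~\ref{lem:ruler} below, an affine combination $Q_{p,q}$ of the corresponding neurons satisfies
\begin{equation}\label{eq:ruler}
|Q_{p,q}(x)-\Delta_{p,q}(x)|\le\frac8N\max\{\|x-p\|,\|x-q\|\}^2\qquad\text{for all }x\in\R^d .
\end{equation}

\item \emph{All pairs, few rulers.} We organize the centers into a forest with levels $\cV_0=\cC,\cV_1,\dots,\cV_h$, and \emph{link} some pairs of nodes within each level. Each node sits at one of the centers. Distinct nodes may share a position, and in formulas we identify a node with its position. Two nodes of the same level \emph{meet} if they are equal or linked. Rulers are placed on the edges of the forest and on the links. For a link $\{v,w\}$ we use a single ruler and set $Q_{w,v}=-Q_{v,w}$. We also set $Q_{v,v}=0$.

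Let $c_m\in\cV_m$ be the ancestor of the center $c$, and define its \emph{score}
\[
y_m(c)=\sum_{i<m}Q_{c_i,c_{i+1}}(x).
\]
If $k=k(a,b)$ is the first level at which the ancestors of $a$ and $b$ meet, we estimate $\Delta_{a,b}(x)$ by
\begin{equation}\label{eq:E}
E_{a,b}(x)=y_k(a)+Q_{a_k,b_k}(x)-y_k(b).
\end{equation}
The path from $a$ to $b$ moves away from $x$ at most exponentially in the level, so the resolutions have to grow exponentially. This is affordable, because the number of rulers decays doubly exponentially.

\item \emph{A tournament.} Evaluating all the $E_{a,b}$ would take quadratically many neurons. Instead, the later layers run a tournament, starting from $\cS_0=\cC$. Round $m=0,\dots,h$ has two stages.

\emph{Duels.} A center $c\in\cS_m$ is eliminated if some $c'\in\cS_m$ with the other label, such that $c_m$ and $c_m'$ meet, satisfies
\begin{equation}\label{eq:duel}
y_m(c)+Q_{c_m,c'_m}(x)-y_m(c')>0 .
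\end{equation}
All duels are held simultaneously, and $\cS_m'$ is the set of survivors.

\emph{Promotion} (if $m<h$). For each node of $\cV_{m+1}$ and each label, consider the members of $\cS'_m$ with this label below this node. If there are any, the one with the smallest score $y_{m+1}$ enters $\cS_{m+1}$. Ties are broken by a fixed order of $\cV_m$.
\end{enumerate}

Algorithm~\ref{alg} specifies the forest, using the parameters
\[
K_m=2^{1+\lceil 1.5^m\rceil}\qquad\text{and}\qquad N_m=\lceil 800\cdot 50^m/\eps\rceil .
\]

\begin{algorithm}[ht]
\caption{Scale-free interpolation}\label{alg}
\begin{algorithmic}[1]
\Require Centers $\cC^-,\cC^+\subset\R^d$ and an accuracy $\eps\in(0,1]$.
\Ensure A threshold network $F\colon\R^d\to\{\pm1\}$.
\State Set $\cV_0\gets\cC$ and $m\gets0$.
\While{$|\cV_m|>K_m$}
\State For $v\in\cV_m$, let $\cN(v)$ consist of $v$ and the $K_m-1$ nearest other nodes of $\cV_m$. Link $v$ to these nodes, and let $r(v)$ be the distance to the farthest of them.
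\State Scan $\cV_m$ by increasing $r(v)$. Make $v$ a \emph{leader} if $\cN(v)\cap\cN(u)=\emptyset$ for all earlier leaders $u$.
\State Assign each $v\in\cV_m$ to a leader $u$ with $\cN(v)\cap\cN(u)\ne\emptyset$ and $r(u)\le r(v)$.\label{lin:assign}
\State Split the nodes assigned to each leader into as few groups of size at most $K_m$ as possible. Give each group a new parent node at the position of its leader.
\State Let $\cV_{m+1}$ be the set of parents and set $m\gets m+1$.
\EndWhile
\State Set $h\gets m$ and link all pairs in $\cV_h$.
\State Form the first layer $\Phi$: for each $m\le h$, place a ruler of resolution $N_m$ on every link in $\cV_m$ and on every edge from a node of $\cV_m$ to its parent.
\State Append the layers of the tournament and return $F(x)=\sign(-|\cS_h'\cap\cC^-|)$.
\end{algorithmic}
\end{algorithm}

We first record what the first layer achieves.

\begin{proposition}[Accuracy of the first layer]\label{pro:first}
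Algorithm~\ref{alg} stops with $h\lesssim\log\log(2M)$, and $\Phi$ has $\cO(M/\eps)$ neurons. For all $a,b\in\cC$ and all $x\in\R^d$,
\[
|E_{a,b}(x)-\Delta_{a,b}(x)|\le\eps\max\{\|x-a\|,\|x-b\|\}^2 .
\]
\end{proposition}

\begin{theorem}[Width of interpolating net]\label{thm:upper}
Let $\gamma\in(0,1]$ and $\eps=\gamma/4$. Algorithm~\ref{alg} is deterministic and uses a number of arithmetic operations polynomial in $M$, $d$ and $1/\gamma$. Its output has width $\cO(M/\gamma)$ and $\cO(\log\log(2M))$ layers, and interpolates every pair of classes for which the centers have margin $\gamma$.
\end{theorem}

The alternative bound $M^-M^+$ in Theorem~\ref{thm:informal} is the classical one. Use the neurons $\Thres(\Delta_{b,a}(x))$ for $a\in\cC^-$ and $b\in\cC^+$, take their conjunction over $b$ in the second layer, and output $-1$ if one of these conjunctions holds.

\begin{remark}[Finding the centers]
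As in \citet{DFG}, a covering of finite classes need not be known in advance. Repeatedly select an uncovered sample $x$, let $t$ be its distance to the other class, and declare its own class covered within $\B(x,t/3)$. The selected samples have margin $1$. Suppose that some mutual covering with ratio $1/8$ exists and that $x$ lies in its component with center $c$. Then $t\ge\frac34\dist_c$, while the component has diameter at most $\frac14\dist_c\le t/3$. Hence at most one sample is selected from each component.
\end{remark}

Next, we return to the architecture of \citet{DFG}, in which no neuron of the second layer fires on $\cX^+$ and the output layer takes their disjunction.

\begin{theorem}[Three layers]\label{thm:three}
Let $\gamma\in(0,1]$. For any centers there is a three-layer threshold network, with hidden layers of widths $\cO(\gamma^{-1}M\log^6M)$ and $\cO(M\log^2M)$, that interpolates every pair of classes for which the centers have margin $\gamma$.
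\end{theorem}

We now state the lower bound. Its examples have $R=2$ and $\delta=1$, so the difficulty does not come from a spread of scales.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $M^-,M^+\ge1$ and $\gamma\in(0,1]$. For some $d\le M+1$ there are finite classes $\cX^-,\cX^+\subset\B(0,2)\subset\R^d$ with the following properties. They contain at most $M^-$ and $M^+$ centers, respectively, with margin $\gamma$ and $\dist_c\ge1$. Moreover, the first layer of every interpolating threshold network has width
\[
n\gtrsim\min\{M^-M^+,\ M/\gamma\}.
\]
\end{theorem}

To prove this, we look for a segment of length about $\gamma$ that crosses the decision boundary but none of the $n$ hyperplanes. A randomly placed segment will not do, since it may cross about $\gamma n$ of them. We therefore change coordinates so that the normals are spread evenly over about $M$ dimensions, and then use Bang's lemma to slide the segment along the boundary until it is clear of all hyperplanes at once. This requires a displacement of only about $\gamma n/M$. Sliding does not help against hyperplanes that are nearly parallel to the boundary. We avoid those by making the boundary curved in two additional coordinates.

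Finally, we specialize to classes that are covered by balls. Part (a) is the example of \citet{Kim}, which we include because it is used in the proof of Theorem~\ref{thm:lower}.

\begin{proposition}[Coverings by balls]\label{pro:balls}
Let $m\ge1$. In each of the following cases there are finite classes with a mutual covering of ratio $\rho$ for which every interpolating threshold network has first-layer width $n$ as stated.
\begin{enumerate}
\item[(a)] If $0<\rho<1/2$, $M^-=1$ and $M^+=m$, then $n\ge4\rho^2m$.
\item[(b)] If $7/16\le\rho<1/2$ and $M^-=M^+=m$, then $n\gtrsim\min\{m^2,\ m/\sqrt{1-2\rho}\}$.
\end{enumerate}
\end{proposition}

Thus the optimal width is of order $M^-+M^+$ for every fixed ratio $\rho<1/2$, and it becomes quadratic as the balls come close to touching.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:first}}

\begin{lemma}[Rulers]\label{lem:ruler}
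Let $p,q\in\R^d$ and let $N\ge1$ be an integer. There is a nondecreasing step function of $\Delta_{p,q}$, denoted by $Q_{p,q}$, that satisfies \eqref{eq:ruler}. There are at most $4N$ neurons of the form $\Thres(\Delta_{p,q}(x)-\theta)$ such that $Q_{p,q}$, and indeed every real function of $Q_{p,q}$, is an affine combination of them.
\end{lemma}

\begin{proof}
If $p=q$, take $Q_{p,q}=0$. Otherwise, consider the grid
\[
G=\{k/N: k=-N,\dots,N\}\cup\{\pm N/k:k=1,\dots,N\},
\]
which has $4N-1$ points. Let $\phi(t)$ be the largest point of $G$ that is smaller than $t$, or $-N$ if there is none. Every function of $\phi(t)$ is an affine combination of the $\Thres(t-g)$, $g\in G$.

The gaps of $G$ inside $[-1,1]$ have length $1/N$. If $t$ lies in a gap $\pm[N/(k+1),N/k]$, then this gap has length $N/(k(k+1))\le2t^2/N$. If $|t|\ge N$, then $|\phi(t)-t|\le|t|\le t^2/N$. Hence $|\phi(t)-t|\le2\max\{1,t^2\}/N$ for all $t$.

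Put $s=\|p-q\|^2$ and $Q_{p,q}=s\,\phi(\Delta_{p,q}/s)$. With $D=\max\{\|x-p\|,\|x-q\|\}$ we have $s\le4D^2$ and $|\Delta_{p,q}(x)|\le2D\sqrt s$. The error is therefore at most $\frac2N\max\{s,\Delta_{p,q}(x)^2/s\}\le8D^2/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:first}]
The assignment in line~\ref{lin:assign} is possible: a leader can be assigned to itself, and any other node to the earlier leader that blocked it. The sets $\cN(u)$ of the leaders are disjoint, so there are at most $|\cV_m|/K_m$ leaders. Consequently,
$|\cV_{m+1}|\le2|\cV_m|/K_m\le2^{-1.5^m}|\cV_m|$, and by induction
\begin{equation}\label{eq:count}
|\cV_m|\le4M\cdot4^{-1.5^m}\qquad\text{and}\qquad K_m|\cV_m|\le16M\cdot2^{-1.5^m}.
\end{equation}
Since $|\cV_m|\ge1$, the first bound gives $h\lesssim\log\log(2M)$. At most $K_m|\cV_m|$ rulers are placed at level $m$. Hence $\Phi$ has at most $\sum_m64M\,2^{-1.5^m}N_m\lesssim M/\eps$ neurons.

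Fix $a,b,x$, and put $D=\max\{\|x-a\|,\|x-b\|\}$ and $k=k(a,b)$. We claim that
\[
\|x-a_m\|\le5^mD\quad\text{and}\quad\|x-b_m\|\le5^mD\qquad\text{for }m\le k .
\]
This is clear for $m=0$. Suppose that it holds for some $m<k$. As $a_m$ and $b_m$ do not meet, $b_m\notin\cN(a_m)$, so that $r(a_m)\le\|a_m-b_m\|\le2\cdot5^mD$. Line~\ref{lin:assign} gives $\|a_{m+1}-a_m\|\le2r(a_m)\le4\cdot5^mD$. The same holds for $b$, and the claim follows.

If each $Q$ in \eqref{eq:E} is replaced by the corresponding $\Delta$, the sum telescopes to $\Delta_{a,b}(x)$. For each $m\le k$, the sum involves at most two rulers of level $m$, and their endpoints lie within $5^{m+1}D$ of $x$. By \eqref{eq:ruler}, the total error is at most
\[
\sum_{m\ge0}2\cdot\frac{8\cdot25^{m+1}}{N_m}D^2\le\sum_{m\ge0}2^{-m-1}\eps D^2=\eps D^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Correctness.}
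Let $x\in\cX^-$ and let $a\in\cC^-$ be its nearest center. We show by induction on $m$ that
\begin{enumerate}
\item[(i)] $\cS_m$ contains a center $a'\in\cC^-$ with $a'_m=a_m$ and $y_m(a')\le y_m(a)$;
\item[(ii)] every $b\in\cS_m\cap\cC^+$ satisfies $k(a,b)\ge m$.
\end{enumerate}
Both statements hold for $m=0$. Assume them for $m$. By (ii), the opponents of $a'$ in round $m$ are exactly the $b\in\cS_m\cap\cC^+$ with $k(a,b)=m$. For such $b$, Proposition~\ref{pro:first} and \eqref{eq:margin} give
\[
y_m(a')+Q_{a_m,b_m}(x)-y_m(b)\le E_{a,b}(x)\le\Bigl(-\frac\gamma2+\frac\gamma4\Bigr)\|x-b\|^2<0 .
\]
Thus $a'$ survives and, since $Q_{b_m,a_m}=-Q_{a_m,b_m}$, all its opponents are eliminated. If $m<h$, this proves (ii) for $m+1$. The negative center that is promoted below $a_{m+1}$ has score at most
\[
y_{m+1}(a')=y_m(a')+Q_{a_m,a_{m+1}}(x)\le y_{m+1}(a),
\]
which proves (i) for $m+1$. In round $h$ all nodes meet, so $\cS_h'$ contains a negative center and no positive one. The rules are symmetric in the labels, and hence for $x\in\cX^+$ the set $\cS_h'$ contains no negative center. Therefore $F$ interpolates.

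\paragraph{Implementation.}
We realize each round by five layers. Every layer also carries copies of $\Phi(x)$ and of all bits of the current round that are still needed. Suppose that the indicators of the events $c\in\cS_m$ are available; for $m=0$ they are constants.

Call a pair consisting of a node of $\cV_m$ and a label a \emph{slot}. By the promotion rule, each slot is occupied by at most one member of $\cS_m$. For a node $v$ of level at most $m$ and a label $\sigma$, let $\beta_{v,\sigma}$ be the number of members of $\cS_m$ with label $\sigma$ that have $v$ as an ancestor. This is a sum of indicators, and it equals $0$ or $1$. Using \eqref{eq:gate}, the five layers compute the following.
\begin{enumerate}
\item The product of $\beta_{v,\sigma}$ with each neuron of the ruler between $v$ and its parent, for all such $v$ and $\sigma$. The scores $y_m$ and $y_{m+1}$ of the occupant of a slot are sums of terms $\beta_{v,\sigma}Q_{v,\mathrm{parent}(v)}$, and are now affine functions of the available bits.
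\item For each ordered pair of slots with opposite labels whose nodes meet, whether the second is occupied and \eqref{eq:duel} holds. For each ordered pair of \emph{sibling} slots, meaning slots with the same label and the same parent, whether the second has a strictly smaller score $y_{m+1}$.
\item For each center, whether it belongs to $\cS_m$ and its slot has lost no duel. These are the indicators of $\cS_m'$.
\item For each ordered pair of sibling slots, whether the second is occupied by a member of $\cS_m'$ and takes precedence over the first. Depending on the tie-breaking order, precedence is a comparison from layer 2 or the negation of one.
\item For each center, whether it belongs to $\cS_m'$ and no neuron from layer 4 rules out its slot. These are the indicators of $\cS_{m+1}$.
\end{enumerate}
In round $h$ only the duels are needed. The number of pairs of slots considered is $\cO(K_m|\cV_m|)=\cO(M)$ by \eqref{eq:count}. Hence every layer has width $\cO(M/\gamma)$, and there are $\cO(h+1)$ layers. The forest and all weights are given explicitly and take polynomially many operations to compute. \qed

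\subsection{Proof of Theorem~\ref{thm:three}}

We replace the paths through the forest by paths of two edges.

\begin{lemma}[Hubs]\label{lem:hubs}
Let $A=2\log_2M$. There are sets $\cH(v)\subset\cC$, $v\in\cC$, with $\sum_v|\cH(v)|\lesssim M\log^2M$ and the following property. For all $a\in\cC$ and $r\ge0$, some $w\in\cC$ with $\|a-w\|\le Ar$ belongs to $\cH(v)$ for every $v\in\cC\cap\B(a,r)$.
\end{lemma}

\begin{proof}
Order $\cC$ uniformly at random, and put $w$ into $\cH(v)$ if $w$ comes first in $\cC\cap\B(v,\|v-w\|)$. Then $\mathbb E|\cH(v)|\le\sum_{i\le M}1/i$.

It suffices to treat the at most $M^2$ pairs $(a,r)$ in which $r$ is the distance from $a$ to a center. Fix one, and let $n_t=|\cC\cap\B(a,2tr)|$. Since $n_0=1$ and $n_t\le M$, there is an integer $0\le t\le\log_2M$ with $n_{t+1}\le2n_t$. With probability at least $1/2$, the first center $w$ of $\B(a,(2t+2)r)$ lies in $\B(a,2tr)$. In this case $\B(v,\|v-w\|)\subset\B(a,(2t+2)r)$, and hence $w\in\cH(v)$, for all $v\in\cC\cap\B(a,r)$.

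Now take the unions of the sets obtained from $\lceil\log_2(4M^2)\rceil$ independent orders. The required property fails with probability at most $1/4$. By Markov's inequality, the same is true of the size bound with a suitable constant.
\end{proof}

\paragraph{The network.}
Put $\eps=\gamma/(20000A^4)$. The first layer contains a ruler $Q_{v,w}$ of resolution $\lceil8/\eps\rceil$ for every $v\in\cC$ and $w\in\cH(v)$. This makes $\cO(\gamma^{-1}M\log^6M)$ neurons. Let $\mu_{a,w}=4\eps\|a-w\|^2$. If $w\in\cH(a)\cap\cH(b)$ and $D=\max\{\|x-a\|,\|x-b\|\}$, then \eqref{eq:ruler} yields
\begin{equation}\label{eq:twohop}
|Q_{a,w}(x)-Q_{b,w}(x)-\Delta_{a,b}(x)|\le2\eps(D+\|a-w\|)^2\le4\eps D^2+\mu_{a,w}.
\end{equation}

For $a\in\cC^-$ and $w\in\cH(a)$ define
\[
r_{a,w}=\frac1{32A}\min\{\|a-v\|:v\in\cC,\ w\notin\cH(v)\},
\]
where $\min\emptyset=\infty$. The second layer has one neuron for each such pair $(a,w)$. It fires at $x$ if and only if
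\begin{enumerate}
\item[(I)] every first-layer neuron that is constant on $\B(a,r_{a,w})$ takes the same value at $x$, and
\item[(II)] $Q_{a,w}(x)+\mu_{a,w}<Q_{b,w}(x)$ for all $b\in\cC^+$ with $w\in\cH(b)$.
\end{enumerate}
To see that one neuron can do this, list the finitely many possible values of the two sides of (II) in increasing order, and let $f$ map the $i$-th value to $(2M)^{-i}$. Then (II) is equivalent to
\[
f\bigl(Q_{a,w}(x)+\mu_{a,w}\bigr)>\sum_bf\bigl(Q_{b,w}(x)\bigr).
\]
By Lemma~\ref{lem:ruler} this is a linear inequality in the first layer, and (I) is added by \eqref{eq:gate}. The network outputs $-1$ exactly when some neuron of the second layer fires.

\paragraph{Some neuron fires on $\cX^-$.}
Let $x\in\cX^-$, let $a$ be its nearest center, and put $t=\dist(x,\cC^+)\ge\|x-a\|$. Lemma~\ref{lem:hubs} with $r=32At$ gives $w\in\cH(a)$ with $\|a-w\|\le32A^2t$ and $r_{a,w}\ge t$. Thus $x\in\B(a,r_{a,w})$ and (I) holds. For $b$ as in (II) we have $t\le\|x-b\|$, so \eqref{eq:margin} and \eqref{eq:twohop} give
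\[
Q_{a,w}(x)+\mu_{a,w}-Q_{b,w}(x)\le\Bigl(-\frac\gamma2+4\eps+8192A^4\eps\Bigr)\|x-b\|^2<0 .
\]

\paragraph{No neuron fires on $\cX^+$.}
Let $x\in\cX^+$, let $b$ be its nearest center, and consider any pair $(a,w)$. By \eqref{eq:margin}, $\Delta_{a,b}(x)\ge\frac\gamma2\|x-a\|^2$. Hence \eqref{eq:twohop} implies
\begin{equation}\label{eq:sound}
Q_{a,w'}(x)-Q_{b,w'}(x)\ge-\mu_{a,w'}\qquad\text{for all }w'\in\cH(a)\cap\cH(b).
\end{equation}
If $w\in\cH(b)$, then (II) fails.

Suppose that $w\notin\cH(b)$ and, for a contradiction, that (I) holds. With $\ell=\|a-b\|$ we have $r_{a,w}\le\ell/(32A)$. By Lemma~\ref{lem:hubs} there is $w'\in\cH(a)\cap\cH(b)$ with $\|a-w'\|\le A\ell$. Let $v\in\{a,b\}$ and $y\in\B(a,r_{a,w})$. The points $v$, $w'$, $y$ are within $2A\ell$ of each other, so
\[
|Q_{v,w'}(y)-\Delta_{v,w'}(a)|\le4\eps A^2\ell^2+2r_{a,w}\|v-w'\|\le\frac{\ell^2}8+\frac{\ell^2}8=\frac{\ell^2}4 .
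\]
The value $Q_{v,w'}(x)$ lies between the minimum and the maximum of $Q_{v,w'}$ on this ball. Otherwise, by monotonicity, a neuron of the ruler would be constant on the ball and different at $x$, contrary to (I). Therefore
\[
Q_{a,w'}(x)-Q_{b,w'}(x)\le\Delta_{a,b}(a)+\frac{\ell^2}2=-\frac{\ell^2}2 .
\]
This contradicts \eqref{eq:sound}, since $\mu_{a,w'}\le4\eps A^2\ell^2\le\ell^2/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{pro:balls}}

We say that a family of affine functions \emph{confuses} two points $x^-,x^+$ if each member $f$ satisfies $f(x^-)f(x^+)>0$ or $f(x^-)=f(x^+)$. If the affine functions of the first layer confuse two points, then the network has the same output at both. The first lemma allows us to work with open sets.

\begin{lemma}\label{lem:finite}
Let $\cU^-,\cU^+\subset\R^d$ be open. Suppose that every family of $n$ affine functions confuses some pair in $\cU^-\times\cU^+$. Then there are finite sets $\cX^\pm\subset\cU^\pm$ that no threshold network with at most $n$ neurons in its first layer interpolates.
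\end{lemma}

\begin{proof}
After discarding zero functions, padding with constants and rescaling, we may assume that a family consists of $n$ functions whose coefficient vectors have unit norm. Such families form a compact set. Given one of them, translate a confused pair by a small generic vector. The pair stays in $\cU^-\times\cU^+$, and now $f(x^-)f(x^+)>0$ for all members $f$. The same pair is then confused by all families in a neighborhood. Finitely many of these neighborhoods cover the compact set.
\end{proof}

The second lemma spreads out the normals while changing few dimensions.

\begin{lemma}\label{lem:contract}
Let $w_1,\dots,w_n\in\R^m$ and $K>0$. There is a symmetric matrix $0\preceq T\preceq I$ with $\tr(I-T^2)\le n/K$ such that the unit vectors $v_i=Tw_i/\|Tw_i\|$, defined whenever $Tw_i\neq0$, satisfy
\begin{equation}\label{eq:bessel}
\sum_iv_iv_i^\top\preceq KI .
\end{equation}
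\end{lemma}

\begin{proof}
For $\eta>0$, consider the function
\[
Z\mapsto\log\det Z-\tr Z-\frac1K\sum_{i=1}^n\log(\eta+w_i^\top Zw_i)
\]
on positive definite matrices. The last term is bounded above, so the function tends to $-\infty$ whenever an eigenvalue of $Z$ tends to $0$ or $\infty$. It therefore has a maximizer $Z=T_\eta^2$ with $T_\eta\succ0$. Setting the gradient to zero and multiplying by $T_\eta$ on both sides, we obtain
\[
I-T_\eta^2=\frac1K\sum_{i=1}^n\frac{(T_\eta w_i)(T_\eta w_i)^\top}{\eta+\|T_\eta w_i\|^2}.
\]
Hence $T_\eta\preceq I$ and $\tr(I-T_\eta^2)\le n/K$, and the sum is at most $KI$. Let $T$ be a limit point of $T_\eta$ as $\eta\to0$. Dropping the terms with $Tw_i=0$ and passing to the limit gives \eqref{eq:bessel}.
\end{proof}

The third lemma is the sliding argument.

\begin{lemma}\label{lem:slide}
Let finitely many unit vectors $v_i$ satisfy \eqref{eq:bessel}. Let $\mu_i\in\R$, $\tau>0$ and $s\in(0,1)$. Let $u$ be a unit vector such that $s_i:=(1-\langle v_i,u\rangle^2)^{1/2}>0$ for all $i$. Then there is $\zeta\perp u$ with
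\[
\|\zeta\|\le\frac{2\tau K}{s^2}+\sum_{i:\,s_i<s}\frac{2\tau}{s_i}
\]
such that the functions $\langle v_i,\cdot\rangle+\mu_i$ confuse $\zeta-\tau u$ and $\zeta+\tau u$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $u^\perp$, so that $\|Pv_i\|=s_i$. Put $\lambda_i=2\tau|\langle v_i,u\rangle|/s_i^2$. Following \citet{Bang}, choose signs $\sigma_i\in\{\pm1\}$ that maximize
\[
\|\zeta\|^2+2\sum_i\sigma_i\lambda_i\mu_i,\qquad\text{where }\zeta=\sum_i\sigma_i\lambda_iPv_i .
\]
Flipping $\sigma_i$ changes this quantity by $4\lambda_i^2s_i^2-4\sigma_i\lambda_i(\langle v_i,\zeta\rangle+\mu_i)$, which cannot be positive. If $\langle v_i,u\rangle\ne0$, it follows that
\[
|\langle v_i,\zeta\rangle+\mu_i|\ge\lambda_is_i^2=2\tau|\langle v_i,u\rangle| ,
\]
so the $i$-th function has the same strict sign at $\zeta\pm\tau u$. If $\langle v_i,u\rangle=0$, it has the same value at both points.

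To bound $\|\zeta\|$, apply the triangle inequality to the terms with $s_i<s$. For the others, two applications of \eqref{eq:bessel} give
\[
\Bigl\|\sum_{s_i\ge s}\sigma_i\lambda_iv_i\Bigr\|
\le\sqrt K\Bigl(\sum_{s_i\ge s}\lambda_i^2\Bigr)^{1/2}
\le\sqrt K\,\frac{2\tau}{s^2}\Bigl(\sum_i\langle v_i,u\rangle^2\Bigr)^{1/2}\le\frac{2\tau K}{s^2}.\qedhere
\]
\end{proof}

In each of the following examples we specify centers and open sets $\cU^\pm$, and exhibit a confused pair. The finite classes are then obtained from Lemma~\ref{lem:finite} by adding the centers.

\begin{proof}[Proof of Proposition~\ref{pro:balls}]
(a) Take $\cC^-=\{0\}$ and $\cC^+=\{e_1,\dots,e_m\}$ in $\R^m$, and let $\cU^\pm$ be the unions of the open balls of radius $\rho$ around them. Given $n<4\rho^2m$ affine functions, let $P$ be the orthogonal projection onto the span of their gradients. Since $\tr P\le n$, some $j$ has $\|Pe_j\|<2\rho$. The points $Pe_j/2\in\cU^-$ and $e_j-Pe_j/2\in\cU^+$ differ by a vector in the kernel of $P$, so they are confused.

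(b) Take $\cC^-=\{e_1,\dots,e_m\}$ and $\cC^+=\{e_{m+1},\dots,e_{2m}\}$ in $\R^{2m}$, with open balls of radius $\sqrt2\rho$. Put $\tau=2(1-2\rho)\le1/4$ and $K=1/(64\sqrt\tau)$. Consider $n<\min\{m^2/4,Km/100\}$ affine functions, and apply Lemma~\ref{lem:contract} to their gradients. Since $\tr(I-T^2)\le m/100$ and $(I-T)^2\preceq I-T^2$, at least $m/2$ centers $e_j$ of each label satisfy $\|Te_j-e_j\|^2\le1/50$.

For such a negative $e_j$ and positive $e_k$ we have $\|T(e_k-e_j)\|\ge1$, and the angle between $T(e_k-e_j)$ and $e_k-e_j$ is at most $\arcsin(1/5)<12^\circ$. The lines spanned by different vectors $e_k-e_j$ are at least $60^\circ$ apart, so their images are more than $36^\circ$ apart. Each $v_i$ is thus within $18^\circ$ of at most one image line. As $n<m^2/4$, we can choose $j,k$ such that the unit vector $u$ along $T(e_k-e_j)$ satisfies $s_i\ge\sin18^\circ>1/4$ for all $i$.

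Substitute $x=(e_j+e_k)/2+Ty$. As a function of $y$, each of the $n$ functions is either constant or a positive multiple of some $\langle v_i,y\rangle+\mu_i$. Lemma~\ref{lem:slide} with $s=1/4$ gives $\zeta\perp u$ with $\|\zeta\|\le32\tau K=\sqrt\tau/2$ such that the points $x^\pm=(e_j+e_k)/2+T(\zeta\pm\tau u)$ are confused. Finally,
\[
\|x^+-e_k\|^2\le\frac12-\tau\|T(e_k-e_j)\|+\|\zeta\|^2+\tau^2\le\frac12-\frac\tau2<2\rho^2 ,
\]
and the same bound holds for $\|x^--e_j\|^2$. Hence $x^\pm\in\cU^\pm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry, assume that $m:=M^+\ge M^-$. Put $q=\lfloor\sqrt{M^-}\rfloor$ and $\tau=6\gamma+q^{-2}$. Then $1/\tau\ge\frac1{10}\min\{1/\gamma,M^-\}$, so it suffices to prove $n\gtrsim m/\tau$. If $\tau>1/8$, this follows from the example of Proposition~\ref{pro:balls}(a) with $\rho=1/3$, which has margin $1$. From now on, let $\tau\le1/8$.

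\emph{The example.}
We write points of $\R^2\times\R^m$ as $x=(z,\xi)$. Divide the square $\Omega=[-\frac12,\frac12]^2$ into $q^2$ equal squares, and let $\cC^-$ consist of the points $(z,0)$ where $z$ is one of their midpoints. Let $\cC^+=\{(0,e_1),\dots,(0,e_m)\}$. Define
\[
\cU^\mp=\{x:\|x\|<2,\ (1+\gamma)\dist(x,\cC^\mp)<\dist(x,\cC^\pm)\}.
\]
For $z\in\Omega$ put $g(z)=(1+\|z\|^2)/2\in[\frac12,\frac34]$. Then
\begin{equation}\label{eq:distances}
\|\xi\|^2\le\dist(x,\cC^-)^2\le\|\xi\|^2+\frac1{2q^2},\qquad
\dist(x,\cC^+)^2=\|\xi\|^2+2\bigl(g(z)-\max_l\xi_l\bigr).
\end{equation}
Set $K=1/(1000\tau)$, and consider any $n\le Km/17$ affine functions
\[
f_i(z,\xi)=\langle w_i,\xi\rangle+f_i(z,0).
\]
We show that they confuse a pair in $\cU^-\times\cU^+$.

\emph{Choice of a direction.}
Let $T$ and the $v_i$ be given by Lemma~\ref{lem:contract}. As $\tr(I-T^2)\le m/17$, there is $j$ such that $\alpha:=\|Te_j\|$ satisfies $16/17\le\alpha^2\le1$. Put $u=Te_j/\alpha$ and $p=Tu/\alpha$. Then $p_j=1$ and $\|p\|^2\le17/16$, whence $\|p-e_j\|\le1/4$.

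We substitute $\xi=g(z)p+Ty$. If $Tw_i=0$, then $f_i$ does not depend on $y$. Otherwise,
\[
\frac{f_i(z,\xi)}{\|Tw_i\|}=\langle v_i,y\rangle+\mu_i(z),\qquad
\mu_i(z)=\frac{\langle v_i,u\rangle}{\alpha}\,g(z)+\frac{f_i(z,0)}{\|Tw_i\|}.
\]

\emph{Choice of $z$.}
Let $s_i=(1-\langle v_i,u\rangle^2)^{1/2}$, and call $i$ \emph{aligned} if $s_i<1/\sqrt2$. By \eqref{eq:bessel} there are at most $2K$ aligned indices. For each of them, $\mu_i(z)$ is the sum of an affine function and $\kappa_i\|z\|^2$, where $|\kappa_i|\ge1/(2\sqrt2)>1/3$. The set $\{z:|\mu_i(z)|\le t\}$ is therefore empty, a disk or an annulus, and has area at most $2\pi t/|\kappa_i|\le19t$.

Call an aligned index \emph{active} at $z$ if $|\mu_i(z)|\le s_i+\tau$. For $z$ uniform in $\Omega$, with the convention $2\tau/0=\infty$,
\[
\mathbb E\sum_{i\text{ active}}\min\Bigl\{1,\frac{2\tau}{s_i}\Bigr\}
\le\sum_{i\text{ aligned}}19(s_i+\tau)\min\Bigl\{1,\frac{2\tau}{s_i}\Bigr\}
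\le2K\cdot19\cdot3\tau=0.114 .
\]
Fix $z\in\Omega$ at which the sum is at most $0.114$. Then no term equals $1$. Hence every active index has $s_i>0$, and $\sum_{i\text{ active}}2\tau/s_i\le0.114$.

\emph{Sliding.}
Apply Lemma~\ref{lem:slide} with $s=1/\sqrt2$ to the indices that are active or not aligned. We obtain $\zeta\perp u$ with
\[
\|\zeta\|\le4\tau K+0.114<\frac18
\]
such that the corresponding functions confuse $y^\pm=\zeta\pm\tau u$. For an aligned index that is not active, $|\langle v_i,y^\pm\rangle|\le s_i+\tau<|\mu_i(z)|$, so its function has the same strict sign at both points. Thus $f_1,\dots,f_n$ confuse
\[
x^\pm=(z,\xi^\pm),\qquad\xi^\pm=g(z)p+T(\zeta\pm\tau u).
\]

\emph{The points lie in different classes.}
Since $\langle e_j,T\zeta\rangle=\alpha\langle u,\zeta\rangle=0$, we have $\xi_j^\pm=g(z)\pm\alpha\tau$. For $l\ne j$,
\[
\xi_l^\pm\le\frac{g(z)}4+\frac18+\tau\le g(z)-\frac\tau2 .
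\]
Moreover, $\|\xi^\pm\|\le\frac34\sqrt{17/16}+\frac14<1.1$, and so $\|x^\pm\|<2$. As $\alpha\ge1/2$, it follows from \eqref{eq:distances} that
\[
\dist(x^-,\cC^+)^2-\dist(x^-,\cC^-)^2\ge\tau-\frac1{2q^2}>6\gamma,\qquad
\dist(x^+,\cC^-)^2-\dist(x^+,\cC^+)^2\ge\tau>6\gamma .
\]
In both cases the smaller squared distance is less than $2$. Since $(1+\gamma)^2-1\le3\gamma$, we conclude that $x^\pm\in\cU^\pm$. By Lemma~\ref{lem:finite}, there are finite classes that require $n>m/(17000\tau)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:voronoi}}

The halfspaces $\{\Delta_{a,b}>0\}$ determine an exact nearest point and give the bound $M^2$. For the bound $\cO(M/\gamma)$, take the layer $\Phi$ with $\eps=\gamma/20$ and fix a cell. Each $E_{a,b}$ is constant on the cell, and with this constant the estimate of Proposition~\ref{pro:first} extends to its closure. Let $x_0$ minimize $\dist(\cdot,\cC)$ over the closure, and let $a\in\cC$ be nearest to $x_0$. Let $x$ be any point of the cell and let $b\in\cC$ be nearest to $x$. Then $\|x_0-a\|\le\|x-b\|\le\|x-a\|$, so $\|x_0-b\|\le3\|x-a\|$. As $\Delta_{a,b}(x_0)\le0$,
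\[
\Delta_{a,b}(x)\le\eps\|x-a\|^2+\eps\|x_0-b\|^2\le\frac\gamma2\|x-a\|^2 .
\]
Hence $\|x-a\|^2\le(1+\gamma)\|x-b\|^2$, as required.

For optimality, use the example of Theorem~\ref{thm:lower} with $M^-=M^+=\lfloor M/2\rfloor$. The margin inequalities are strict on $\cU^\pm$, so every $(1+\gamma)$-approximate nearest center of a point of $\cU^\pm$ has the label of that point. No cell can therefore contain a confused pair from $\cU^-\times\cU^+$, and the proof of the theorem gives the claimed bound. \qed

\section{Conclusion}\label{sec:conclusion}

The width that a threshold network needs to interpolate two classes can be bounded by the number of centers and their margin alone. The optimal bound is of order $\min\{M^-M^+,(M^-+M^+)/\gamma\}$. In particular, for a balanced mutual covering, the dependence of the width on the scale of the data and on the mean widths of the components disappears once the first layer is adapted to the centers.

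Three questions are not settled here. First, while our width is optimal up to a constant, the total number of neurons is optimal only up to a factor $\log\log M$, and up to $\log^6M$ for three layers. Second, we have not optimized the number of parameters, which can exceed that of \citet{DFG} when $R/\delta$ and $R\omega$ are small. Third, the classes that force the factor $1/\gamma$ are not unions of balls around the centers. For balls with ratio $\rho\to1/2$ and large $M$, our results place the necessary width per ball between $(1-2\rho)^{-1/2}$ and $(1-2\rho)^{-1}$, and we do not know the correct exponent.

\end{document}
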